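\documentclass[reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\RR{{\mathbb R}}
\def\ZZ{{\mathbb Z}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\1{{\mathbf 1}}
\def\MF{{\mathcal F}}
\def\ML{{\mathcal L}}
\def\MN{{\mathcal N}}
\def\MM{{\mathcal M}}
\def\ME{{\mathcal E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title[Scan statistics in block-factor and Gibbs models]{The limit law of multidimensional discrete scan statistics in bounded block-factor and Gibbs models, in the Erd\H{o}s--R\'enyi regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the discrete scan statistic of a bounded, non-degenerate block-factor in dimension $d\geq2$. The underlying field may be i.i.d.\ or any Gibbs field with a bounded, translation invariant interaction of finite range. All sides of the window tend to infinity, and the logarithm of the number of positions, divided by the window volume, tends to a positive constant below a saturation value. We prove that the fluctuations follow the Gumbel law, discretized in the lattice case, whether or not there is a phase transition. In general the centering is random. It is deterministic under a polynomial mixing condition, which holds for the plus state of the planar Ising model at every temperature. For an i.i.d.\ underlying field we give a Poisson approximation whose relative error is exponentially small in the size of the smallest face of the window. In a Bernoulli example these results hold although the saddlepoint approximation is wrong by an exponentially large factor.
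\end{abstract}

\maketitle

\section{Introduction}\label{sec1}
\noindent
Let $d\geq2$ and suppose that a random field $\{X_j\}$ is observed on the box $\prod_{i=1}^d\{1,\dots,N_i\}$. For integers $1\leq m_i\leq N_i$, the scanning window and the set of its positions are
\[
W=\prod_{i=1}^d\{0,\dots,m_i-1\},\qquad D=\prod_{i=1}^d\{1,\dots,N_i-m_i+1\}.
\]
The moving sums and the \emph{discrete scan statistic} are
\begin{equation}\label{eq:scan}
Y_t=\sum_{j\in t+W}X_j,\qquad S=\max_{t\in D}Y_t .
\end{equation}
We write $Y=Y_0$ and
\[
M=|D|,\qquad v=|W|,\qquad m=\min_i m_i,\qquad s=\frac vm,\qquad w=\frac{v}{\max_i m_i}.
\]
Thus $s$ and $w$ are the sizes of the largest and of the smallest face of the window. Since $d\geq 2$, we have $m\leq w\leq s$ and $v\leq s^2$.

A large value of $S$ is evidence of a local anomaly, and calibrating the corresponding test requires the null distribution $\PP(S\leq n)$ (see \citet{Glaz2001}). To allow for spatial dependence, \citet{AP2014} took $X$ to be a block-factor, that is, a local function of an i.i.d.\ field. Two applications of a theorem of \citet{Haiman} then reduce the planar problem to four probabilities on small regions, which they estimate by simulation. This leaves open what the distribution of $S$ looks like when the window is large. The method also relies on finite dependence, which Markov random fields do not have in general.

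For independent observations much is known. When $v$ is of order $\log M$, the first order behavior of $S$ is the law of large numbers of \citet{ER}, refined in one dimension by \citet{KT} and \citet{DDL}. Multidimensional results for related scans are given in \citet{SY}, \citet{Jiang} and \citet{Chan}. The refined results rest on a change of measure and on sharp tail asymptotics for a single window, as in \citet{BR}. For finitely dependent fields, \citet{KKM} obtain a Gaussian process limit for windows comparable to the whole region. For Gibbs fields, \citet{Comets} proves the first order Erd\H{o}s--R\'enyi law, while \citet{ACRV} and \citet{CR} study the occurrences of a prescribed pattern, in the Dobrushin uniqueness regime and in the low temperature Ising model respectively. We are not aware of a limit distribution for $S$ in the Erd\H{o}s--R\'enyi regime for general block-factors or Gibbs fields with $d\geq2$.

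There is an obstacle which is specific to these dimensions. Tilting a block-factor model by $e^{\lambda Y}$ produces an interacting spin system, which may be critical or have several phases even when the underlying field is Bernoulli. The classical formula for $\PP(Y>n)$ can then be false.

In this paper we show that the limit law of $S$ does not depend on any such formula. Let $X$ be a bounded, non-degenerate block-factor of a Gibbs field with a bounded, translation invariant interaction of finite range. Let $m\to\infty$ and let $v^{-1}\log M$ converge to a point of $(0,c^*)$, where $c^*$ is the limit of the rate function at the upper end of its domain. We prove the following.
\begin{itemize}
\item Without any mixing assumption, $S$ has Gumbel fluctuations around a random centering. In the lattice case the statement holds along a lattice of levels.
\item Under polynomial mixing the centering is deterministic, and $\PP(S\leq n)$ is uniformly approximated by $\exp\{-\sum_t\PP(Y_t>n)\}$.
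\item For an i.i.d.\ underlying field, and $n/v$ in a compact subset of the upper large deviation range, the resulting approximation of $\PP(S>n)$ has relative error $O(e^{-cw})$ for every region.
\end{itemize}
The theorems also cover a range of larger windows, described by Eq.~\eqref{eq:regime}.

Several of our tools are classical. Freezing part of the field in order to obtain independent summands goes back to work on local limit theorems, such as \citet{DT} and \citet{GH}. We use a version of the coupling of \citet{Mineka} and the Chen--Stein bound of \citet{AGG}. A Gumbel law is derived from a ratio limit theorem, for maximal clusters, in \citet{HK}. What we add is the observation that the random saddlepoint of the frozen system concentrates even at a phase transition, and a bound for joint exceedances which holds for every frozen configuration with such a saddlepoint.

Section~\ref{sec2} describes the model. The results are stated and proved in Section~\ref{sec3}, and Section~\ref{sec4} contains three examples.

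\section{Block-factor type model over a Gibbs field}\label{sec2}
\noindent
Let $(E,\nu)$ be a standard Borel probability space, let $r\geq1$ and put $\Gamma=\{0,\dots,r\}^d$. The sets $j+\Gamma$ are called \emph{blocks}. Fix bounded measurable functions $T,U:E^\Gamma\to\RR$. The underlying field $\xi=(\xi_j)_{j\in\ZZ^d}$ is any Gibbs field for $U$. This means that, for every finite $A$, the conditional law of $\xi_A$ given $\xi_{A^c}$ has a density with respect to $\nu^A$ proportional to
\begin{equation}\label{eq:gibbs}
\exp\Big\{\sum_{j:\,(j+\Gamma)\cap A\neq\emptyset}U(\xi_{j+\Gamma})\Big\}.
\end{equation}
We assume neither uniqueness nor stationarity. The observed field is
\[
X_j=T(\xi_{j+\Gamma}).
\]
For $U=0$ and $d=2$ this is the model of \citet{AP2014} with a bounded transformation.

To describe degeneracy and arithmetic effects, let $\eta$ be an i.i.d.\ field with law $\nu$, and let $\eta^z$ be obtained from it by resampling the site $z$. For $f:\ZZ^d\to\RR$ define
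\[
\nabla_zf=\sum_{j\in z-\Gamma}f(j)\left[T(\eta^z_{j+\Gamma})-T(\eta_{j+\Gamma})\right].
\]
Throughout the paper we assume that the model is \emph{non-degenerate}:
\begin{equation}\label{eq:nondeg}
\PP(\nabla_0\1_{\ZZ^d}\neq0)>0 .
\end{equation}
Consider the sets $H=H_1\times\dots\times H_d$ in which every $H_i$ is a half-line or $\ZZ$, and at least one is $\ZZ$. They describe a large window away from its corners. Let $G$ be the closed subgroup of $\RR$ generated by the supports of all the variables $\nabla_z\1_H$. Either $G=\RR$ (the \emph{non-lattice} case) or $G=h\ZZ$ with $h>0$ (the \emph{lattice} case).

The positive constants $c,C$ and those implied by $O(\cdot)$ may change from line to line. They depend only on the model and on a fixed bound for the tilting parameters that occur. We always take $m$ larger than such a constant.

\subsection{Conditional independence}
Put $\ell=3r+1$, $q=\ell^d+1$ and
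\[
\ML=\{z\in\ZZ^d:\ z_1+\ell z_2+\dots+\ell^{d-1}z_d\equiv0\ (\mathrm{mod}\ q)\}.
\]
If $z\in\ML$ and $\|z\|_\infty<\ell$, the sum above has absolute value less than $q$. It therefore vanishes, and successive reductions modulo $\ell$ give $z=0$. Moreover $\ell$ is invertible modulo $q$, so any $q$ consecutive sites on a line parallel to an axis contain one point of $\ML$. In particular, in a box with at least one side of length $q$ or more, a proportion at least $1/(2q)$ of the sites belongs to $\ML$. We use a skew lattice so that this also applies to the faces and edges of every window.

The sets $B_z=z+\{-r,\dots,r\}^d$, $z\in\ML$, are called \emph{cells}. No block meets two cells, and every block containing $z$ lies in $B_z$. Let $\MF$ be the $\sigma$-field generated by the $\xi_j$ outside the cells. By Eq.~\eqref{eq:gibbs}, given $\MF$ the cells are independent, with densities between $\kappa$ and $1/\kappa$ with respect to $\nu^{B_z}$, for a constant $\kappa>0$. We call a product measure $Q=\bigotimes_zQ_z$ with this property \emph{regular}, the values outside the cells being fixed.

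For finitely supported $f$, the sum $\sum_jf(j)X_j$ is an $\MF$-measurable term plus one contribution from each cell. These contributions are bounded by $C\|f\|_\infty$, and at most $|\operatorname{supp}f|$ of them are non-zero. Tilting by $\exp\sum_jf(j)X_j$ preserves regularity, with a new $\kappa$ depending on $\|f\|_\infty$. Write $\Delta_{tu}=|(t+W)\setminus(u+W)|$.

\begin{lemma}\label{L:var}
For every regular $Q$ and all $t,u\in\ZZ^d$, possibly equal,
\[
cv\leq\Var_Q(Y_t+Y_u)\leq Cv,\qquad \Var_Q(Y_t-Y_u)\geq c\Delta_{tu}.
\]
\end{lemma}

\begin{proof}
The upper bound follows from independence. The variance of a cell contribution under $Q_z$ is at least $\kappa$ times its variance under $\nu^{B_z}$. Conditioning on $B_z\setminus\{z\}$ we obtain
\begin{equation}\label{eq:varlow}
\Var_Q\Big(\sum_jf(j)X_j\Big)\geq\frac\kappa2\sum_{z\in\ML}\EE(\nabla_zf)^2 .
\end{equation}
For all but $O(s)$ sites $z\in t+W$, the function $\1_{t+W}+\1_{u+W}$ is constant on $z-\Gamma$, equal to $1$ or $2$. With Eq.~\eqref{eq:nondeg} this gives the first lower bound.

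Now let $t\neq u$ and $f=\1_{t+W}-\1_{u+W}$. Put $l_i=\min(|u_i-t_i|,m_i)$ and choose $i$ maximizing $l_i/m_i$, so that $\Delta_{tu}\leq d\,l_iv/m_i$.

If $l_i>r$, then $f=1$ on a slice of $t+W$ of thickness $l_i$. The sites $z$ for which $z-\Gamma$ lies in this slice form a box of size $(l_i-r)\prod_{k\neq i}(m_k-r)\geq c\,l_iv/m_i$, and Eq.~\eqref{eq:varlow} gives the result.

If $l_i\leq r$, then $l_k/m_k\leq r/m\leq1/4$ for all $k$, so the projections of the two windows on the $k$-th axis overlap in at least $3m_k/4$ sites. Over these overlaps, near one face of $t+W$, the function $f$ agrees with the indicator of an infinite slab $\Sigma$ of thickness $l_i$ orthogonal to the $i$-th axis. Translates of $\Sigma$ partition $\ZZ^d$ and $\nabla_0$ is linear. Hence Eq.~\eqref{eq:nondeg} gives $\EE(\nabla_z\1_\Sigma)^2>0$ for some $z$, and this quantity depends only on $z_i$. There are finitely many thicknesses. So $\EE(\nabla_zf)^2\geq c$ on a $(d-1)$-dimensional box with sides at least $m_k/2$, $k\neq i$, which contains at least $cv/m_i$ points of $\ML$.
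\end{proof}

\begin{remark}
For $U=0$, Eq.~\eqref{eq:nondeg} is equivalent to $\sum_j\Cov(X_0,X_j)>0$. Indeed, it implies $\Var Y\geq cv$ by Lemma~\ref{L:var}, and if it fails the Efron--Stein inequality gives $\Var Y=O(s)$.
\end{remark}

\subsection{The rate function}
Let $\mu_\lambda$ be the probability measure on $E^{W+\Gamma}$ with density
\[
Z_W(\lambda)^{-1}\exp\Big\{\sum_{j\in W}(U+\lambda T)(\xi_{j+\Gamma})\Big\}.
\]
If $A$ is a box with sides $m_i+O(1)$, only $O(s)$ terms of Eq.~\eqref{eq:gibbs} involve its exterior. Therefore, for $F\geq0$,
\begin{equation}\label{eq:decouple}
\EE[F(\xi_A)\mid\xi_{A^c}]=e^{O(s)}\,\EE F(\xi_A).
\end{equation}
For the same reason the law of $\xi_{t+W+\Gamma}$ has density $e^{O(s)}$ with respect to $\mu_0$, uniformly in $t$.

Tile a large cube by translates of $W$. Deleting $O(s)$ terms per tile makes its partition function factorize. The upper and lower limits of its logarithm per site are thus within $O(1/m)$ of $v^{-1}\log Z_W(\lambda)$, and they coincide because $W$ is arbitrary. We obtain a convex function $\Lambda$ with $\Lambda(0)=0$ such that
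\begin{equation}\label{eq:pressure}
\log\EE e^{\lambda Y_t}=\log\frac{Z_W(\lambda)}{Z_W(0)}+O(s)=v\Lambda(\lambda)+O(s).
\end{equation}
The second derivative of the left side is the variance of $Y_t$ under the tilted law. Conditioning on $\MF$ and using Lemma~\ref{L:var}, we see that it is at least $cv$. Hence $\Lambda$ is strongly convex on bounded intervals. It need not be differentiable.

Put $x_0=\Lambda'(0+)$ and $x_1=\lim_{\lambda\to\infty}\Lambda(\lambda)/\lambda$. For $x\in(x_0,x_1)$ the supremum in
\[
I(x)=\sup_\lambda\{\lambda x-\Lambda(\lambda)\}
\]
is attained at a unique point $\theta(x)>0$, and $I'(x)=\theta(x)$. The function $I$ increases continuously from $0$ to a limit $c^*\in(0,\infty]$. For $\theta=\theta(x)$ bounded, strong convexity gives
\begin{equation}\label{eq:slope}
I(x)\geq c\theta^2,\qquad |\theta(x')-\theta|\leq C|x'-x|\quad\text{if }|x'-x|\leq c\theta,
\end{equation}
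and every such $x'$ belongs to $(x_0,x_1)$.

\section{Approximation, limit law and error bounds}\label{sec3}
\noindent
We consider sequences of windows and of numbers $x\in(x_0,x_1)$ such that, for a fixed $b<\infty$,
\begin{equation}\label{eq:regime}
\theta=\theta(x)\leq b,\qquad \theta^2m\to\infty .
\end{equation}
This holds whenever $m\to\infty$ and $x$ stays in a compact subset of $(x_0,x_1)$. The first result concerns a single window. It determines the tail only up to a factor $e^{O(s)}$, but gives the exact limit of its local ratios.

\begin{theorem}\label{T1}
Assume Eq.~\eqref{eq:regime} and put $n=vx$. Uniformly in $t$,
\begin{equation}\label{eq:tail}
\log\PP(Y_t>n)=-vI(x)+O(s).
\end{equation}
For every fixed $A$, uniformly in $t$ and in $g\in G$ with $\theta|g|\leq A$,
\begin{equation}\label{eq:ratio}
\PP(Y_t>n+g)=(1+o(1))\,e^{-\theta g}\,\PP(Y_t>n).
\end{equation}
\end{theorem}

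We say that $\xi$ is \emph{polynomially mixing} if there are $C_0,\gamma>0$ such that
\begin{equation}\label{eq:mix}
\left|\Cov\left(F_1(\xi_{A_1}),F_2(\xi_{A_2})\right)\right|\leq C_0\left(|A_1||A_2|\right)^{C_0}\operatorname{dist}(A_1,A_2)^{-\gamma}
\end{equation}
for all disjoint finite sets $A_1,A_2$ and all $F_1,F_2$ bounded by $1$. Our main result is the following.

\begin{theorem}\label{T2}
Let $0<v^{-1}\log M<c^*$, define $x$ by $I(x)=v^{-1}\log M$, and assume Eq.~\eqref{eq:regime}.
\begin{itemize}
\item[(i)] There is an $\MF$-measurable random variable $a=vx+O(s/\theta)$ such that
\begin{equation}\label{eq:gumbel}
\sup_{y\in G}\left|\PP(S\leq y\mid\MF)-\exp\{-e^{-\theta(y-a)}\}\right|\to0\quad\text{in probability}.
\end{equation}
If $G=\RR$ or $\theta\to0$, the points $\theta(Y_t-a)$, $t\in D$, converge in distribution on $(-\infty,\infty]$ to the Poisson process with intensity $e^{-y}dy$. In particular $\theta(S-a)$ then converges to the standard Gumbel law.
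\item[(ii)] If $\xi$ is polynomially mixing, and in particular if $U=0$, there is a deterministic $\bar a=vx+O(s/\theta)$ such that
\[
\sup_{y\in G}\left|\PP(S\leq y)-\exp\{-e^{-\theta(y-\bar a)}\}\right|\to0,
\]
and moreover
\[
\sup_{y\in\RR}\Big|\PP(S\leq y)-\exp\Big\{-\sum_{t\in D}\PP(Y_t>y)\Big\}\Big|\to0 .
\]
\end{itemize}
\end{theorem}

For an i.i.d.\ underlying field we also have an error bound, with no relation imposed between the level and the size of the region.

\begin{theorem}\label{T3}
Let $U=0$ and $b<\infty$. There are $c,C>0$ such that, if $n/v\in(x_0,x_1)$, $\theta=\theta(n/v)\leq b$ and $\theta^2m\geq C$, then for every $D$
\begin{equation}\label{eq:error}
\left|\PP(S\leq n)-e^{-M\PP(Y>n)}\right|\leq Ce^{-c\theta^2w}\min\{1,M\PP(Y>n)\}.
\end{equation}
\end{theorem}

\begin{remark}
For $U=0$, Jensen's inequality and the bounded differences inequality give $0\leq\Lambda(\lambda)-\lambda\EE X_0\leq C\lambda^2$, so $I(x)$ is of order $\theta^2$. The hypothesis of Theorem~\ref{T2} then reads
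\[
s^{-1}\log M\to\infty,\qquad \limsup v^{-1}\log M<c^* .
\]
If in addition $E$ is finite and $T$ is integer valued, $\PP(Y>n)$ can be computed exactly by sweeping the window along its longest side and recording the last $r+1$ layers and the partial sum. This takes $e^{O(s)}=M^{o(1)}$ arithmetic operations and involves no simulation.
\end{remark}

\begin{remark}
Let $S^{(1)}\geq S^{(2)}\geq\dots$ be the ordered values of all the $Y_t$, $t\in D$. In the non-lattice case, Theorem~\ref{T2}(i) shows that the variables $k\theta(S^{(k)}-S^{(k+1)})$ converge to independent standard exponentials. For instance,
\[
\PP\left(S^{(1)}-S^{(2)}>y\,(S^{(2)}-S^{(3)})\right)\to\frac2{2+y},\qquad y>0 .
\]
This statement involves no centering, no parameter of the model and no mixing assumption.
\end{remark}

In the proofs we write $n=vx$ and
\[
\eps=(\theta^2m)^{-1/4},\qquad\rho=\theta^2v,\qquad J=[\,n-\eps^3\theta v,\ n+\eps^3\theta v\,].
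\]
Then $s=\eps^4\rho$, and $J$ has half-length $s/(\eps\theta)$. The estimates which contain no $o(1)$ hold as soon as $\eps$ is smaller than a suitable constant.

\subsection{The tail up to surface order}
The upper bound in Eq.~\eqref{eq:tail} follows from Eq.~\eqref{eq:pressure} and Markov's inequality. For the lower bound we cannot use a law of large numbers under $\mu_\theta$, since $Y/v$ need not converge to $x$. We first show that
\begin{equation}\label{eq:twosides}
\mu_\theta(Y\geq n-1)\geq e^{-Cs},\qquad\mu_\theta(Y\leq n+1)\geq e^{-Cs}.
\end{equation}
Keep $W$ fixed, and let $V_k$ be the sum of the $X_j$ over a box made of $k^d$ translates of $W$. The convex functions $(k^dv)^{-1}\log\EE e^{\lambda V_k}-\lambda x$ converge to $\Lambda(\lambda)-\lambda x$, so they have minimizers $\lambda_k\to\theta$. Choose $k$ with $|\lambda_k-\theta|\leq1/v$ and tilt $\PP$ by $e^{\lambda_kV_k}$. The mean of $V_k$ becomes $k^dn$, so the sum over some tile has mean at least $n$. Being bounded by $Cv$, this sum is at least $n-1$ with probability at least $c/v$. As in Eq.~\eqref{eq:decouple}, the tilted law of the variables which determine it has density $e^{O(s)}$ with respect to $\mu_\theta$. This proves the first inequality, and the second is proved in the same way.

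Next, take independent samples $\xi',\xi''$ from $\mu_\theta$. For $0\leq l\leq m_1+r$, let $\xi^{[l]}$ agree with $\xi'$ on $\{j_1<l\}$ and with $\xi''$ elsewhere. Consecutive values of $Y(\xi^{[l]})$ differ by $O(s)$. By Eq.~\eqref{eq:twosides}, with probability at least $e^{-Cs}$ one of them is within $C_1s$ of $n$, for a constant $C_1$. Exchanging the two samples on one side of a hyperplane changes their joint density by a factor $e^{O(s)}$, so the law of each $\xi^{[l]}$ is at most $e^{Cs}\mu_\theta$. A union bound over $l$ yields $\mu_\theta(|Y-n|\leq C_1s)\geq e^{-Cs}$. Removing the tilt, we get
\[
\PP(Y_t\geq n-C_1s)\geq e^{-vI(x)-Cs}.
\]
The constants can be chosen for all $x$ with $\theta(x)\leq2b$. We apply the bound at $x+(C_1+1)/m$. Since $1/m=\eps^4\theta^2$, this is allowed by Eq.~\eqref{eq:slope}, and it changes $vI$ by $O(s)$. This proves Eq.~\eqref{eq:tail}.

Using Eq.~\eqref{eq:slope} once more, we obtain for $y\in J$
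\begin{equation}\label{eq:tailJ}
\log\PP(Y_t>y)=-vI(x)-(1+O(\eps))\,\theta(y-n)+O(s).
\end{equation}

\subsection{The conditional saddlepoint}
Define
\[
K_t(\lambda)=\log\EE[e^{\lambda Y_t}\mid\MF],\qquad p_t(y)=\PP(Y_t>y\mid\MF).
\]
By Lemma~\ref{L:var}, $cv\leq K_t''\leq Cv$. We call the position $t$ \emph{good} if
\[
|K_t'(\theta)-n|\leq\eps\theta v,
\]
and \emph{bad} otherwise. This is an $\MF$-measurable property. Good positions are rare, but they account for almost all the exceedances.

\begin{lemma}\label{L:bad}
For $y\in J$,
\[
\PP(Y_t>y,\ t\text{ bad})\leq e^{-c\eps^2\rho}\min\left\{e^{-vI(x)},\ \PP(Y_t>y)\right\}.
\]
\end{lemma}

\begin{proof}
If $t$ is bad, take $\lambda=\theta(1\pm c_1\eps)$, with the sign of $n-K_t'(\theta)$ and a small constant $c_1$. Taylor's formula gives
\[
K_t(\lambda)-\lambda n\leq K_t(\theta)-\theta n-\tfrac12c_1\eps^2\rho .
\]
We have $p_t(y)\leq e^{K_t(\lambda)-\lambda y}$ and $\lambda|y-n|\leq2\eps^3\rho$. Hence $p_t(y)\leq e^{K_t(\theta)-\theta n-c\eps^2\rho}$ when $t$ is bad. By Eq.~\eqref{eq:pressure}, the expectation of $e^{K_t(\theta)-\theta n}$ is $e^{-vI(x)+O(\eps^4\rho)}$. Finally, $e^{-vI(x)}\leq e^{C\eps^3\rho}\,\PP(Y_t>y)$ by Eq.~\eqref{eq:tailJ}.
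\end{proof}

\begin{lemma}\label{L:good}
The following estimates hold uniformly in the values outside the cells, in good positions $t,u$ and in $y\in J$:
\begin{itemize}
\item[(a)] $p_t(y)\leq e^{-c\rho}$;
\item[(b)] $\PP(Y_t>y,\,Y_u>y\mid\MF)\leq Ce^{-c\theta^2\Delta_{tu}}\left(p_t(y)+p_u(y)\right)$;
\item[(c)] $p_t(y+g)=(1+o(1))e^{-\theta g}p_t(y)$ for $g\in G$ with $\theta|g|\leq A$, where $A$ is fixed.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\psi_t(\lambda)=K_t(\lambda)-\lambda y$. Since $|\psi_t'(\theta)|\leq2\eps\theta v$, this function has its minimum at a point $\lambda_t=\theta(1+O(\eps))$. From $\psi_t(0)=0$ and $\psi_t''\geq cv$ we get $\psi_t(\lambda_t)\leq-c\rho$, and (a) follows from Markov's inequality.

Write $\lambda=\lambda_t$, and let $Q$ be the conditional law tilted by $e^{\lambda Y_t}$. It is regular, and $\EE_QY_t=y$. With $\phi(z)=e^{-\lambda z}\1_{\{z>0\}}$,
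\begin{equation}\label{eq:cramer}
p_t(y+g)=e^{\psi_t(\lambda)-\lambda g}\,\Phi(g),\qquad\Phi(g)=\EE_Q\,\phi(Y_t-y-g).
\end{equation}
Let $V$ be a constant plus a sum of independent, uniformly bounded variables, with variance of order $v$. By the Berry--Esseen theorem, its distribution function is within $C/\sqrt v$ of that of a normal variable $V^*$ with the same mean and variance. The function $\phi$ has total variation $2$ and integral $1/\lambda$. Therefore
\begin{equation}\label{eq:BE}
\EE\phi(V)=\EE\phi(V^*)+O(v^{-1/2})\leq C\rho^{-1/2}.
\end{equation}
The same theorem gives $Q(0<Y_t-y\leq C_2/\lambda)\geq c\rho^{-1/2}$ for a sufficiently large constant $C_2$. Consequently
\begin{equation}\label{eq:order}
c\rho^{-1/2}\leq\Phi(0)=e^{-\psi_t(\lambda_t)}p_t(y)\leq C\rho^{-1/2}.
\end{equation}

\emph{Proof of} (b). By symmetry we may assume $K_t'(0)\geq K_u'(0)$. For $0\leq\alpha\leq1$ let
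\[
\Psi(\alpha)=\log\EE\left[e^{\lambda((1-\alpha)Y_t+\alpha Y_u-y)}\mid\MF\right].
\]
Lemma~\ref{L:var} gives $\Psi''\geq c\theta^2\Delta_{tu}$. We tilt by $e^{\lambda(Y_t+Y_u)/2}$ and apply Eq.~\eqref{eq:BE} to $(Y_t+Y_u)/2-y$. This gives
\begin{align}
\PP(Y_t>y,\,Y_u>y\mid\MF)&\leq C\rho^{-1/2}e^{\Psi(1/2)}\nonumber\\
&\leq C\rho^{-1/2}\exp\left\{\tfrac12\psi_t(\lambda)+\tfrac12\psi_u(\lambda)-c\theta^2\Delta_{tu}\right\}.\label{eq:pair}
\end{align}
If $\psi_u(\lambda)\leq\psi_t(\lambda)$, then (b) follows from Eq.~\eqref{eq:order}.

Otherwise $K_t-K_u$ is negative at $\lambda$. It vanishes at $0$ and has a nonnegative derivative there, so its derivative has a zero in $[0,\lambda]$. At most $2\Delta_{tu}$ cells contribute differently to $Y_t$ and $Y_u$, whence $|K_t''-K_u''|\leq C\Delta_{tu}$. Thus
\[
|\psi_u'(\lambda)|=|K_u'(\lambda)-K_t'(\lambda)|\leq C\theta\Delta_{tu}.
\]
By convexity and $|\lambda-\lambda_u|\leq C\eps\theta$, we have $\psi_u(\lambda)\leq\psi_u(\lambda_u)+C\eps\theta^2\Delta_{tu}$. For small $\eps$ the last term is absorbed in Eq.~\eqref{eq:pair}. Applying Eq.~\eqref{eq:order} to both positions, we obtain the bound $Ce^{-c\theta^2\Delta_{tu}}\sqrt{p_t(y)p_u(y)}$, and hence (b).

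\emph{Proof of} (c). By Eqs.~\eqref{eq:cramer} and \eqref{eq:order} it is enough to show that
\begin{equation}\label{eq:flat}
\Phi(g)-\Phi(0)=o(\rho^{-1/2})
\end{equation}
along an arbitrary sequence of choices of the data. We may assume that $\theta$ converges.

If $\theta\to0$, the error term in Eq.~\eqref{eq:BE} is $o(\rho^{-1/2})$. Since $\rho\to\infty$ and $\lambda g$ is bounded, the normal term is $(1+o(1))/(\lambda\sqrt{2\pi K_t''(\lambda)})$ both for $\Phi(g)$ and for $\Phi(0)$. This gives Eq.~\eqref{eq:flat}.

Suppose now that $\theta$ has a positive limit. Then $g$ is bounded, and it suffices to treat a fixed $g$. Indeed, in the lattice case there are finitely many values, and in the non-lattice case we can use the monotonicity of $p_t$. We claim that for every $\delta>0$ one can select cells, in a number independent of the window, whose total contribution $Z$ to $Y_t$ has two coupled copies $Z_1,Z_2$ under $Q$ with
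\begin{equation}\label{eq:coupling}
Z_2-Z_1\in G\ \text{a.s.},\qquad\PP(|Z_2-Z_1-g|\leq\delta)\geq1-\delta .
\end{equation}

The supports of the variables $\nabla_z\1_H$ are symmetric, so finite sums of their elements are dense in $G$. Using disjoint sets of cells for the summands, we may assume that $g\neq0$ lies in the support of one variable $\nabla_z\1_H$. The set $H$ is invariant along an axis. Hence $\nabla_{z'}\1_{t+W}$ has the law of $\nabla_z\1_H$ for all $z'$ in a segment of length at least $m-r$ parallel to that axis. The number of points of $\ML$ in this segment tends to infinity.

Take such a point $z'\in\ML$ and $0<\delta'<|g|$. Restrict the law of $(\eta_{B_{z'}},\eta^{z'}_{B_{z'}})$ to the event that $\nabla_{z'}\1_{t+W}$ is within $\delta'$ of $g$ or of $-g$, and multiply it by $\kappa$. The resulting measure is symmetric and its marginals are dominated by $Q_{z'}$. Placing the remaining mass on the diagonal, we get a coupling of $Q_{z'}$ with itself. Under it, the two contributions of the cell differ by $0$, or by approximately $g$, or by approximately $-g$. The last two outcomes have the same positive probability, which does not depend on the window.

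Use this coupling on successive cells until the steps near $g$ outnumber those near $-g$, or until $k$ non-zero steps have occurred. Use the identical coupling afterwards. Both marginals are correct, because each cell has its prescribed law given the previous ones. The simple random walk is recurrent, so Eq.~\eqref{eq:coupling} holds if we take $k$ large, then $\delta'\leq\delta/k$, and then sufficiently many cells. This proves the claim.

Let $F(z)=\EE_Q\phi(Y_t-Z+z-y)$. By independence, $\Phi(0)=\EE F(Z_1)$ and $\Phi(g)=\EE F(Z_2-g)$. For large windows, Eq.~\eqref{eq:BE} gives $0\leq F\leq C\rho^{-1/2}$ with $C$ independent of $\delta$. If $G=h\ZZ$ and $\delta<h$, then $Z_2-g=Z_1$ with probability at least $1-\delta$, and so
\[
|\Phi(g)-\Phi(0)|\leq C\delta\rho^{-1/2}.
\]
If $G=\RR$, we use the fact that $e^{\lambda z}F(z)$ is nondecreasing. The coupling for $g+\delta$ gives $F(Z_2-g)\geq e^{-2\lambda\delta}F(Z_1)$ with probability at least $1-\delta$. The coupling for $g-\delta$ gives $F(Z_2-g)\leq e^{2\lambda\delta}F(Z_1)$ with probability at least $1-\delta$. The same bound follows. Since $\delta$ is arbitrary, Eq.~\eqref{eq:flat} is proved.
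\end{proof}

Taking expectations in Lemma~\ref{L:good}(c) on the event that $t$ is good, and using Lemma~\ref{L:bad} at the levels $n$ and $n+g$, we obtain Eq.~\eqref{eq:ratio}. The proof of Theorem~\ref{T1} is complete.

\subsection{Computing the error bounds}
We use \citet[Theorem 1]{AGG}. Let $(\chi_t)$ be a finite family of indicators such that each $\chi_t$ is independent of $(\chi_u)_{u\notin\MN_t}$, where $t\in\MN_t$, and let $\tau=\sum_t\EE\chi_t$. Then
\begin{equation}\label{eq:CS}
\Big|\PP\Big(\sum_t\chi_t=0\Big)-e^{-\tau}\Big|\leq\min(1,\tau^{-1})\,(b_1+b_2),
\end{equation}
where
\[
b_1=\sum_t\sum_{u\in\MN_t}\EE\chi_t\,\EE\chi_u,\qquad b_2=\sum_t\sum_{u\in\MN_t\setminus\{t\}}\EE[\chi_t\chi_u].
\]
We take $\MN_t=\{u\in D:|u_i-t_i|\leq2m_i\text{ for all }i\}$, which has at most $5^dv$ elements. For $u\in\MN_t$ we have $\Delta_{tu}\geq\frac12w\|u-t\|_\infty$. Also $\theta^2w\geq\eps^{-4}$ and $\rho\geq\eps^2\rho\geq s\geq\max(\sqrt v,\theta^2w/b^2)$. Therefore
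\begin{equation}\label{eq:sum}
\sum_{u\in\MN_t\setminus\{t\}}e^{-c\theta^2\Delta_{tu}}+ve^{-c\eps^2\rho}+ve^{-c\rho}\leq Ce^{-c'\theta^2w}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T3}]
Let $\chi_t=\1_{\{Y_t>n\}}$ and $P=\PP(Y>n)$. The independence hypothesis holds because $U=0$. By Eqs.~\eqref{eq:slope} and \eqref{eq:tail}, $P\leq e^{-c\rho}$. By Lemmas~\ref{L:bad} and \ref{L:good}(b),
\[
\EE[\chi_t\chi_u]\leq\left(Ce^{-c\theta^2\Delta_{tu}}+2e^{-c\eps^2\rho}\right)P .
\]
Eq.~\eqref{eq:sum} now gives $b_1+b_2\leq Ce^{-c\theta^2w}MP$, and Eq.~\eqref{eq:CS} gives Eq.~\eqref{eq:error}.
\end{proof}

\subsection{The limit law}
We now prove Theorem~\ref{T2}, so that $M=e^{vI(x)}$. Put
\[
\tau(y)=\sum_{t\in D,\ t\text{ good}}p_t(y),\qquad\tau_{\rm bad}=\sum_{t\in D,\ t\text{ bad}}p_t(\min J).
\]
By Lemma~\ref{L:bad}, $\EE\tau_{\rm bad}\to0$. Given $\MF$, the variable $Y_t$ is independent of $(Y_u)_{u\notin\MN_t}$ for every Gibbs field, because they involve different cells. For $y\in J$ and a Borel set $B\subset(y,\infty)$, we may thus apply Eq.~\eqref{eq:CS} conditionally to the indicators of $\{Y_t\in B\}$, $t$ good. By Lemma~\ref{L:good}(a),(b) and Eq.~\eqref{eq:sum},
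\begin{equation}\label{eq:b12}
b_1+b_2\leq Ce^{-c\theta^2w}\,\tau(y).
\end{equation}
In particular,
\begin{equation}\label{eq:condPoisson}
\sup_{y\in J}\left|\PP(S\leq y\mid\MF)-e^{-\tau(y)}\right|\leq Ce^{-c\theta^2w}+\tau_{\rm bad}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{T2}(i)]
We first locate $S$. Let $n_\pm=n\pm C_3s/\theta$. If the constant $C_3$ is large, Eqs.~\eqref{eq:tailJ} and \eqref{eq:decouple} give
\begin{equation}\label{eq:locate}
\PP(Y_t>n_+)\leq\frac{e^{-s}}M,\qquad\PP\left(Y_t>n_-\mid\xi_{(t+W+\Gamma)^c}\right)\geq\frac{e^{s}}M .
\end{equation}
The first inequality shows that $\tau(n_+)\to0$ in probability. There are at least $M/(5^dv)$ positions for which the sets $t+W+\Gamma$ are disjoint. Successive conditioning and the second inequality give
\[
\PP(S\leq n_-)\leq\exp\{-e^s/(5^dv)\}\to0 .
\]
By Eq.~\eqref{eq:condPoisson}, $\tau(n_-)\to\infty$ in probability. The event $\Omega=\{\tau(n_-)>1>\tau(n_+)\}\in\MF$ therefore has probability tending to one. Outside $\Omega$ we set $a=n$.

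Choose $g_0\in G$ with $1\leq\theta g_0\leq C$. On $\Omega$, let $y_0$ be the smallest integer multiple of $g_0$ with $\tau(y_0)\leq1$. Then $n_-\leq y_0\leq n_++g_0$ and $\tau(y_0-g_0)>1$, so Lemma~\ref{L:good}(c) gives $\tau(y_0)\geq c$. Define
\[
a=y_0+\theta^{-1}\log\tau(y_0).
\]
Then $a=n+O(s/\theta)$. For every fixed $A$, the levels with $\theta|y-a|\leq A$ eventually lie in $J$. Summing Lemma~\ref{L:good}(c) over the good positions, we get uniformly on $\Omega$
\begin{equation}\label{eq:intensity}
\tau(y)=(1+o(1))\,e^{-\theta(y-a)},\qquad y\in G,\quad\theta|y-a|\leq A .
\end{equation}
With Eq.~\eqref{eq:condPoisson} this proves Eq.~\eqref{eq:gumbel} for these levels. The remaining levels follow by monotonicity, on letting $A\to\infty$.

If $G=\RR$ or $\theta\to0$, monotonicity shows that Eq.~\eqref{eq:intensity} holds for real $y$. Let $B$ be a finite union of half-open intervals, bounded from below. By Eqs.~\eqref{eq:intensity} and \eqref{eq:b12}, uniformly on $\Omega$, the number of good $t$ with $\theta(Y_t-a)\in B$ has conditional mean tending to $\int_Be^{-y}dy$, and it vanishes with conditional probability tending to $\exp\{-\int_Be^{-y}dy\}$. Convergence of these means and void probabilities to those of a simple point process implies convergence in distribution \citep{Kallenberg}. The bad positions add a point to $B$ with conditional probability at most $\tau_{\rm bad}$, so they do not affect the limit.
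\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}(ii)]
Let $\bar\tau(y)=\sum_{t\in D}\PP(Y_t>y)$. By Lemma~\ref{L:bad}, $\bar\tau=(1+o(1))\EE\tau$ on $J$, so $\bar\tau$ inherits the ratio property of Lemma~\ref{L:good}(c). By Eq.~\eqref{eq:locate}, $\bar\tau(n_-)\to\infty$ and $\bar\tau(n_+)\to0$. The construction above thus gives a deterministic $\bar a=n+O(s/\theta)$ for which $\bar\tau$ satisfies Eq.~\eqref{eq:intensity}. By Eq.~\eqref{eq:condPoisson} and monotonicity, both assertions will follow if we prove
\begin{equation}\label{eq:conc}
\Var\tau(y)\to0
\end{equation}
for deterministic real $y$ with $\theta|y-\bar a|$ bounded. For such levels $\bar\tau(y)=O(1)$.

Write $\tau(y)=\sum_tf_t$ with $f_t=p_t(y)\1_{\{t\text{ good}\}}$. The variable $f_t$ is a function of $\xi$ on the box $A_t=t+W+\{-4r,\dots,4r\}^d$. Put $\hat f_t=\EE[f_t\mid\xi_{A_t^c}]$. By Eq.~\eqref{eq:gibbs}, it depends only on the sites within distance $r$ of $A_t$.

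If $u\notin\MN_t$, then $f_u-\hat f_u$ is a function of $\xi_{A_t^c}$, and so it is orthogonal to $f_t-\hat f_t$. By Lemma~\ref{L:good}(a),
\[
\EE\Big(\sum_t(f_t-\hat f_t)\Big)^2\leq5^dv\sum_t\EE f_t^2\leq5^dv\,e^{-c\rho}\,\bar\tau(y)\to0 .
\]

The probabilities $\PP(Y_t>y)$ agree up to factors $e^{O(s)}$, so Eq.~\eqref{eq:decouple} gives
\[
0\leq\hat f_t\leq e^{Cs}\,\PP(Y_t>y)\leq e^{C's}/M.
\]
Since $\log M\geq c\rho$ and $s=\eps^4\rho$, both $e^{C's}$ and $v$ are $M^{o(1)}$. At most $CM^{3/2}$ pairs of positions are within distance $M^{1/(2d)}$ of each other. Applying Eq.~\eqref{eq:mix} to the other pairs, we obtain
\[
\Var\Big(\sum_t\hat f_t\Big)\leq M^{o(1)}\left(M^{-1/2}+M^{-\gamma/(2d)}\right)\to0 .
\]
This proves Eq.~\eqref{eq:conc}.
\end{proof}

\section{Examples}\label{sec4}
\noindent
In this section $d=2$. The first two examples have an i.i.d.\ Bernoulli underlying field with parameter $p\in(0,1)$, where $\xi_j=1$ marks a mine.

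\subsection{Example 1: minesweeper game}
As in \citet{AP2014}, let $X_j$ count the mines among the eight outer sites of a $3\times3$ block. A mine contributes $8$ to $Y$ in the interior of the window, and $5$ or $3$ along its sides. Hence $G=\ZZ$, although the interior alone would give $8\ZZ$. Counting the sites of each weight, we find
\[
\EE z^Y=\prod_{k\in\{1,2,3,5,8\}}(1-p+pz^k)^{e_k},
\]
where $e_1=4$, $e_2=8$, $e_3=2(m_1+m_2)-4$, $e_5=2(m_1+m_2)-8$ and $e_8=(m_1-2)(m_2-2)$. The approximation in Theorem~\ref{T3} can be read off this polynomial.

Here $\Lambda(\lambda)=\log(1-p+pe^{8\lambda})$ and $c^*=\log(1/p)$. For $x=8\alpha$ with $p<\alpha<1$,
\[
I(x)=\alpha\log\frac\alpha p+(1-\alpha)\log\frac{1-\alpha}{1-p},\qquad\theta(x)=\frac18\log\frac{\alpha(1-p)}{p(1-\alpha)} .
\]
Moreover,
\[
\log\EE e^{\theta Y}-v\Lambda(\theta)=2(m_1+m_2)\left[\Lambda(5\theta/8)+\Lambda(3\theta/8)-\Lambda(\theta)\right]+O(1).
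\]
The bracket is negative by strict convexity. By Markov's inequality, the term $O(s)$ in Eq.~\eqref{eq:tail} cannot be replaced by $o(s)$.

\subsection{Example 2: join counts and a phase transition}
Let
\[
X_j=\xi_j\xi_{j+(1,1)}+\xi_{j+(1,0)}\xi_{j+(0,1)},\qquad m_1=m_2=m .
\]
Then $Y$ is the number of pairs of mines which touch diagonally in $V=\{0,\dots,m\}^2$. The model is non-degenerate with $G=\ZZ$, so the three theorems apply to it. Saddlepoint formulas of Bahadur--Rao type differ from the Chernoff bound by a polynomial factor. The next result shows that no such formula can hold here.

\begin{proposition}\label{P:join}
Let $p<(3-2\sqrt2)/6$. There is a non-empty open interval contained in $(x_0,x_1)$ such that, for each $x$ in it, some $c_x>0$, $n=vx$ and all large $m$,
\[
\PP(Y>n)\leq e^{-c_xm}\inf_{\lambda}e^{-\lambda n}\,\EE e^{\lambda Y}.
\]
\end{proposition}

We use three facts about the zero field Ising model on $\ZZ^2$ with $\beta>\beta_c=\frac12\log(1+\sqrt2)$; for the first two see \citet{MW} and \citet{FV}.
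\begin{itemize}
\item[(F1)] The pressure is differentiable in $\beta$. By Chernoff's bound, the sum of the products of neighboring spins, divided by the volume, is therefore within any fixed distance of a constant $e^*$, except with probability exponentially small in the volume.
\item[(F2)] With plus or minus boundary conditions on regions with negligible boundary, the average spin over any set containing a positive fraction of the sites tends in probability to $\sigma^*$ or $-\sigma^*$ respectively, where $\sigma^*>0$.
\item[(F3)] There are $\omega,\alpha_0>0$ such that, for a square $B$ of side $L$ with minus boundary conditions and $0<\alpha<\alpha_0$,
\[
\limsup_{L\to\infty}\frac1L\log\mu_B^-\Big(\sum_{j\in B}\sigma_j\geq(-\sigma^*+\alpha)L^2\Big)\leq-\omega\sqrt\alpha .
\]
\end{itemize}
Fact (F3) is the upper bound in the Wulff theorem, due to \citet{DKS} at low temperature and to \citet{Ioffe} for all $\beta>\beta_c$.

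\begin{proof}[Proof of Proposition~\ref{P:join}]
The diagonal edges make $\ZZ^2$ into two disjoint copies of the square lattice. Put $\sigma=2\xi-1$ on $V$ and $\sigma=-1$ outside. Let $\MM=\sum_{j\in V}\sigma_j$, and let $\ME$ be the sum of $\sigma_i\sigma_j$ over the diagonal edges meeting $V$. Expanding $\xi_i\xi_j=(1+\sigma_i)(1+\sigma_j)/4$ gives
\[
Y=\frac v2+\MM+\frac\ME4 .
\]
The Bernoulli weight is proportional to $e^{-\theta_c\MM}$, where $\theta_c=\frac12\log\frac{1-p}p$. Tilting by $e^{\theta_cY}$ thus produces the zero field Ising measure $\mu^-$ on $V$, with minus boundary conditions and $\beta=\theta_c/4$. The condition on $p$ says exactly that $\beta>\beta_c$.

Let $\mu^+$ be the measure with plus boundary conditions. By (F1) and (F2),
\[
\mu^\pm(Y)/v\to x_\pm=\tfrac12\pm\sigma^*+\tfrac14e^* .
\]
The two measures have mutual density $e^{O(m)}$. Jensen's inequality therefore gives, for all real $\lambda$,
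\begin{equation}\label{eq:jensen}
\log\mu^-(e^{\lambda Y})\geq\max\{\lambda\mu^-(Y),\ \lambda\mu^+(Y)-Cm\}.
\end{equation}
Dividing by $v$, we see that $x_-$ and $x_+$ are subgradients of $\Lambda$ at $\theta_c$. Hence $[x_-,x_+]\subset(x_0,x_1)$.

Take $x=x_-+\alpha$ with $\alpha>0$ small, and let $R(y)=\sup_\lambda\{\lambda y-\log\mu^-(e^{\lambda Y})\}$. By Eq.~\eqref{eq:jensen}, this convex function vanishes at $\mu^-(Y)$ and is at most $Cm$ at $\mu^+(Y)$. So $R(n)\leq C\alpha m$ for large $m$, with $C$ independent of $\alpha$. Changing measure, we obtain
\begin{equation}\label{eq:compare}
\PP(Y>n)\leq e^{-\theta_cn}\,\EE e^{\theta_cY}\mu^-(Y>n)=e^{R(n)}\mu^-(Y>n)\inf_\lambda e^{-\lambda n}\,\EE e^{\lambda Y}.
\end{equation}

By (F1), the event $\{Y>n\}$ implies the increasing event $\mathcal A=\{\MM\geq(-\sigma^*+\alpha/2)v\}$, up to a probability exponentially small in $v$. Place the two components of $V$ as disjoint, non-adjacent subgraphs of a square $B$ of side $L=3m$. Monotonicity in the boundary conditions gives $\mu^-(\mathcal A)\leq\mu_B^-(\mathcal A)$. By (F2), the sum of the other spins of $B$ is at least $-\sigma^*(L^2-v)-\alpha v/4$ with probability at least $1/2$. The FKG inequality and (F3) yield
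\[
\mu^-(\mathcal A)\leq2\mu_B^-\Big(\sum_{j\in B}\sigma_j\geq\Big(-\sigma^*+\frac\alpha{36}\Big)L^2\Big)\leq e^{-(\omega\sqrt\alpha/2-o(1))m}.
\]
Since $\omega\sqrt\alpha/2>C\alpha$ for all small $\alpha$, the result follows from Eq.~\eqref{eq:compare}.
\end{proof}

\subsection{Example 3: Ising noise}
Let the underlying field be the plus or minus state $\sigma$ of the zero field ferromagnetic Ising model on $\ZZ^2$. If $|F|\leq1$, the functions $\sum_{j\in A}\sigma_j\pm F(\sigma_A)$ are increasing. By the FKG inequality, the left side of Eq.~\eqref{eq:mix} is then at most $\sum_{i\in A_1,j\in A_2}\Cov(\sigma_i,\sigma_j)$. These covariances decay exponentially for $\beta\neq\beta_c$ and like $|i-j|^{-1/4}$ at $\beta_c$ \citep{MW}. Thus Theorem~\ref{T2}(ii) applies to every non-degenerate block-factor of these states, at every temperature including the critical one.

Some assumption is needed for a deterministic centering. Take $\beta>\beta_c$ and attach to each site two further independent variables, $\zeta_j$ uniform on $[0,1]$ and a fair sign $\zeta_j'$. With $\varphi_j=\zeta'_j\1_{\{\sigma_j=1\}}$, define
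\[
X_j=\zeta_j+\varphi_j-\varphi_{j+(1,0)}-\varphi_{j+(0,1)}+\varphi_{j+(1,1)} .
\]
Then $G=\RR$, and $Y$ is $\sum_W\zeta_j$ plus four corner terms. Let $m\to\infty$ and let $v^{-1}\log M$ converge to a positive constant. In the plus and minus states the corners are asymptotically independent. Applying Eq.~\eqref{eq:ratio} to $\sum_W\zeta_j$, we get for $y=vx+O(s)$
\[
\PP^\pm(Y>y)\sim\Big(1+\frac{1\pm\sigma^*}2(\cosh\theta-1)\Big)^4\,\PP\Big(\sum_W\zeta_j>y\Big).
\]
By Theorem~\ref{T2}(ii), the difference between the two centerings has a positive limit. For the Gibbs field $\frac12(\PP^++\PP^-)$, the deterministically centered statistic therefore converges to a mixture of two distinct translates of a Gumbel law, which is not a Gumbel law.

\section{Conclusions}\label{sec5}
\noindent
In the range \eqref{eq:regime}, the scan statistic of a bounded, non-degenerate block-factor of a Gibbs field with bounded finite range interaction has Gumbel fluctuations, discretized in the lattice case. Their scale is the inverse slope of the rate function. Boundary effects and phase transitions change the centering, which is deterministic under polynomial mixing, but they do not change this law.

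Our constants are not explicit, so the theorems do not replace the numerical bounds of \citet{AP2014} for small windows. We have not treated unbounded observations, such as Gaussian or Poisson ones, nor the range where $\theta^2m$ stays bounded. We do not know whether polynomial mixing can be weakened to ergodicity in Theorem~\ref{T2}(ii).

\begin{thebibliography}{99}

\bibitem[Abadi et al.(2004)]{ACRV}
Abadi, M., Chazottes, J.-R., Redig, F. and Verbitskiy, E.: Exponential distribution for the occurrence of rare patterns in Gibbsian random fields. {\sl Comm. Math. Phys.} {\bf 246}, 269--294, 2004.

\bibitem[Am\u{a}rioarei and Preda(2014)]{AP2014}
Am\u{a}rioarei, A. and Preda, C.: Approximations for two-dimensional discrete scan statistics in some block-factor type dependent models. arXiv:1401.2822, 2014.

\bibitem[Arratia, Goldstein and Gordon(1989)]{AGG}
Arratia, R., Goldstein, L. and Gordon, L.: Two moments suffice for Poisson approximations: the Chen--Stein method. {\sl Ann. Probab.} {\bf 17}, 9--25, 1989.

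\bibitem[Bahadur and Rao(1960)]{BR}
Bahadur, R.R. and Ranga Rao, R.: On deviations of the sample mean. {\sl Ann. Math. Statist.} {\bf 31}, 1015--1027, 1960.

\bibitem[Chan(2009)]{Chan}
Chan, H.P.: Maxima of moving sums in a Poisson random field. {\sl Adv. Appl. Probab.} {\bf 41}, 647--663, 2009.

\bibitem[Chazottes and Redig(2005)]{CR}
Chazottes, J.-R. and Redig, F.: Occurrence, repetition and matching of patterns in the low-temperature Ising model. {\sl J. Stat. Phys.} {\bf 121}, 579--605, 2005.

\bibitem[Comets(1994)]{Comets}
Comets, F.: Erd\H{o}s--R\'enyi laws for Gibbs measures. {\sl Comm. Math. Phys.} {\bf 162}, 353--369, 1994.

\bibitem[Deheuvels, Devroye and Lynch(1986)]{DDL}
Deheuvels, P., Devroye, L. and Lynch, J.: Exact convergence rate in the limit theorems of Erd\H{o}s--R\'enyi and Shepp. {\sl Ann. Probab.} {\bf 14}, 209--223, 1986.

\bibitem[Dobrushin, Koteck\'y and Shlosman(1992)]{DKS}
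Dobrushin, R., Koteck\'y, R. and Shlosman, S.: Wulff Construction: A Global Shape from Local Interaction. {\sl American Mathematical Society}, 1992.

\bibitem[Dobrushin and Tirozzi(1977)]{DT}
Dobrushin, R. and Tirozzi, B.: The central limit theorem and the problem of equivalence of ensembles. {\sl Comm. Math. Phys.} {\bf 54}, 173--192, 1977.

\bibitem[Erd\H{o}s and R\'enyi(1970)]{ER}
Erd\H{o}s, P. and R\'enyi, A.: On a new law of large numbers. {\sl J. Analyse Math.} {\bf 23}, 103--111, 1970.

\bibitem[Friedli and Velenik(2017)]{FV}
Friedli, S. and Velenik, Y.: Statistical Mechanics of Lattice Systems. {\sl Cambridge University Press}, 2017.

\bibitem[Glaz, Naus and Wallenstein(2001)]{Glaz2001}
Glaz, J., Naus, J. and Wallenstein, S.: Scan Statistics. {\sl Springer}, 2001.

\bibitem[G\"otze and Hipp(1989)]{GH}
G\"otze, F. and Hipp, C.: Asymptotic expansions for potential functions of i.i.d.\ random fields. {\sl Probab. Theory Related Fields} {\bf 82}, 349--370, 1989.

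\bibitem[Haiman(1999)]{Haiman}
Haiman, G.: First passage time for some stationary processes. {\sl Stochastic Process. Appl.} {\bf 80}, 231--248, 1999.

\bibitem[van der Hofstad and Kager(2008)]{HK}
van der Hofstad, R. and Kager, W.: Pattern theorems, ratio limit theorems and Gumbel maximal clusters for random fields. {\sl J. Stat. Phys.} {\bf 130}, 503--522, 2008.

\bibitem[Ioffe(1995)]{Ioffe}
Ioffe, D.: Exact large deviation bounds up to $T_c$ for the Ising model in two dimensions. {\sl Probab. Theory Related Fields} {\bf 102}, 313--330, 1995.

\bibitem[Jiang(2002)]{Jiang}
Jiang, T.: Maxima of partial sums indexed by geometrical structures. {\sl Ann. Probab.} {\bf 30}, 1854--1892, 2002.

\bibitem[Kallenberg(1973)]{Kallenberg}
Kallenberg, O.: Characterization and convergence of random measures and point processes. {\sl Z. Wahrsch. Verw. Gebiete} {\bf 27}, 9--21, 1973.

\bibitem[Kirch, Klein and Meyer(2023)]{KKM}
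Kirch, C., Klein, P. and Meyer, M.: Scan statistics for the detection of anomalies in M-dependent random fields with applications to image data. arXiv:2311.09961, 2023.

\bibitem[Koml\'os and Tusn\'ady(1975)]{KT}
Koml\'os, J. and Tusn\'ady, G.: On sequences of ``pure heads''. {\sl Ann. Probab.} {\bf 3}, 608--617, 1975.

\bibitem[McCoy and Wu(1973)]{MW}
McCoy, B.M. and Wu, T.T.: The Two-Dimensional Ising Model. {\sl Harvard University Press}, 1973.

\bibitem[Mineka(1973)]{Mineka}
Mineka, J.: A criterion for tail events for sums of independent random variables. {\sl Z. Wahrsch. Verw. Gebiete} {\bf 25}, 163--170, 1973.

\bibitem[Siegmund and Yakir(2000)]{SY}
Siegmund, D. and Yakir, B.: Tail probabilities for the null distribution of scanning statistics. {\sl Bernoulli} {\bf 6}, 191--213, 2000.

\end{thebibliography}
\end{document}
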